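# Personalized Federated Learning with Arbitrary Local Descent: The Safe Range of the Server Learning Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

In the PFLEGO algorithm for Personalized Federated Learning, sampled clients first improve their personal weights and then return a gradient for the common weights. We ask which server learning rates are safe when all we know is that the local phase does not increase the client's loss. For $L$-smooth non-convex losses and $r$ of $I$ clients per round, the threshold is $\rho_*=\frac2L\frac{r}{2I-r}$. Below it, every such local procedure has a guarantee of the same form as Stochastic Gradient Descent (SGD). Above it, ordinary local gradient descent can make the training loss grow linearly with the number of rounds.

We also determine the safe range for every fixed local budget. With $\tau-1\ge1$ local steps of size $\beta\le1/L$ and $b=\min\{1,(\tau-1)\beta L\}$, it ends at $\Theta\big(\frac1L\min\{1,\frac{r}{Ib^3}\}\big)$. Larger rates can stall training for a time exponential in $I$, even when all clients hold the same realizable least-squares problem.

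## 1 Introduction

Federated Learning (FL) trains a model on data that stay with the clients [1]. When the clients have different tasks, it is common to share a feature extractor and give each client a personal head [2, 3]. Training the head is cheap because the features can be cached. It is therefore attractive to do a lot of work on the head for each gradient of the common weights.

PFLEGO, due to Nikoloutsopoulos, Koutsopoulos and Titsias [4], is built on this idea. A selected client takes $\tau-1$ gradient steps on its head and then takes part in one joint step, weighted so as to be an unbiased SGD step. Its authors state convergence for server rates $\rho<\frac2L\frac rI$. They also remark that any procedure that does not increase the client's loss may replace the local steps.

This remark does not follow from the theory of SGD. The server's direction is unbiased for the gradient at the heads that all clients would hold after adapting, but only the selected clients do adapt. For the others, the step may point uphill. The analysis in [4] treats the loss as a function of the common weights alone, so this effect does not appear there.

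In this work, we ask how much of the step-size range of SGD survives the local phase. Our contributions are the following.

- We prove convergence for **every** loss-non-increasing local procedure when $\rho<\rho_*=\frac2L\frac r{2I-r}$. The procedure need not make progress, stay near its starting point, or be continuous.
- We show that $\rho_*$ is **exact**, already for local gradient descent with enough steps. The range stated in [4] is thus too large by the factor $2-r/I$.
- We prove a **cubic law**, with matching bounds, for each fixed local budget. A server rate of order $1/L$ is safe only while $b$ is at most of order $(r/I)^{1/3}$.
- We show that random selection matters. If three or more groups of clients take turns, no positive rate is safe for all local procedures.

Section 2 reviews related work. Section 3 gives the framework and the convergence results, Section 4 gives the matching counterexamples, and Section 5 concludes.

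## 2 Related Work

**Personalized FL by feature transfer.** The closest non-convex guarantees are those of Pillutla et al. [5] for FedAlt and FedSim, and their sharpening by Chen et al. [6]. Pillutla et al. identified the dependence between the updated heads and the sampled set. They handled it by letting all clients adapt virtually, a device we also use.

Both works allow minibatch noise and assume bounded gradient dissimilarity, which is weaker than our bound on gradients. However, both tie the total length of the head steps to the step on the common weights, so that it shrinks with the horizon. In contrast, we allow any local descent procedure and prove that our step-size conditions are necessary. Mishchenko et al. [7] permit general local solvers, but require accurate solutions, cocoercivity, and common weights that are optimal for all clients.

**Incremental majorization-minimization.** Partial improvement of local variables goes back to incremental EM [8]. Our first proof uses the quadratic surrogates of Mairal's MISO [9], together with his bound on the gradient error by the surrogate gap. MISO stores the surrogates and minimizes their sum, so its descent is automatic. The PFLEGO server stores none of them, and the sum can increase. Zach and Le [10] give a memoryless stochastic method with inexact local solves, under a vanishing duality-gap condition that we do not need.

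**Bias of local updates.** Mishchenko, Hanzely and Richtárik [11] showed that first-order MAML follows the gradient of a Moreau envelope up to a second-order error. Our Proposition 2 adapts this idea. In their setting the error leaves a bias floor, whereas in ours the progress of the stored heads pays for it. Charles and Rush [12] showed that FedAvg can follow a non-conservative field and cycle. Their example has heterogeneous clients that update the shared model locally. In our examples the clients have identical losses and never update the common weights.

## 3 Proposed Framework

### 3.1 Personalized FL Setting

There are $I\ge2$ clients with weights $\alpha_i\ge0$ that sum to one. With common weights $\theta$, heads $W_i$ and $\psi=(\theta,W_1,\dots,W_I)$, the training loss is
$$\mathcal L(\psi)=\sum_{i=1}^I\alpha_i\ell_i(W_i,\theta).$$
We call the losses *admissible* if:

- each $\ell_i$ is non-negative, and its gradient in $(W_i,\theta)$ is $L$-Lipschitz;
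- $\|\nabla_\theta\ell_i\|\le G$ everywhere.

We write $\Delta=\mathcal L(\psi_0)$. Constants $c,C>0$ are absolute unless stated otherwise.

### 3.2 The Algorithm

#### 3.2.1 Client Participation Process

Let $p=r/I$ and $q=1-p$. As in [4], the set $\mathcal I_t$ of participants in round $t$ either (*a*) contains each client independently with probability $p$, or (*b*) is a uniform subset of size $r$.

For $i\ne j$ put $\nu=\Pr(i\in\mathcal I_t,\ j\notin\mathcal I_t)$. In both cases $pq\le\nu\le\min\{p,2pq\}$, and for fixed vectors $a_i$,
$$\mathbb E\Big\|\sum_{i\in\mathcal I_t}a_i\Big\|^2=(p-\nu)\Big\|\sum_ia_i\Big\|^2+\nu\sum_i\|a_i\|^2.\tag{1}$$
The same identity holds for the sum over $i\notin\mathcal I_t$, with $q$ in place of $p$.

#### 3.2.2 Client and Server Updates

**Client side.** In round $t$, a *descent procedure* assigns to each client a head $V_{i,t}$ such that
$$\ell_i(V_{i,t},\theta_{t-1})\le\ell_i(W_{i,t-1},\theta_{t-1}).\tag{2}$$
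It may be randomized and may depend on the whole past. The set $\mathcal I_t$ is independent of the past and of these heads. A selected client computes $V_{i,t}$, reports $g_{i,t}=\nabla_\theta\ell_i(V_{i,t},\theta_{t-1})$, and stores
$$W_{i,t}=V_{i,t}-\eta\nabla_W\ell_i(V_{i,t},\theta_{t-1}).$$
The other clients keep their heads.

**Server side.** The server sets
$$\theta_t=\theta_{t-1}-\frac\rho p\sum_{i\in\mathcal I_t}\alpha_ig_{i,t}.$$

By *local GD* we mean that $V_{i,t}$ results from $\tau-1\ge1$ gradient steps of size $\beta$. In that case we write
$$s=(\tau-1)\beta,\qquad b=\min\{1,sL\}.$$
The pseudocode of [4] has $\eta=\rho/p$, while its unbiasedness argument corresponds to $\eta=\alpha_i\rho/p$. To cover both, we keep $\eta$ as a parameter. In this section it may depend on the client.

### 3.3 Convergence Rate

We measure stationarity by
$$S_\theta=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla_\theta\mathcal L(\psi_t)\|^2,\qquad S_W=\frac1T\sum_{t=0}^{T-1}\sum_i\alpha_i\mathbb E\|\nabla_W\ell_i(W_{i,t},\theta_t)\|^2.$$
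The benchmark is the usual SGD error
$$\mathcal E=\frac{\Delta}{\rho T}+L\rho\sigma^2,\qquad\sigma^2=\frac{G^2}p\sum_i\alpha_i^2,$$
where $\sigma^2=G^2/r$ for equal weights. Without a local phase, the descent lemma gives $S_\theta\le2\mathcal E$ for all $\rho\le1/L$ and $0\le\eta\le2/L$, whatever the participation rate.

**Proposition 1.** *Assume that:*

- *the losses are admissible and the clients use any descent procedure;*
- *$0\le\eta\le2/L$ and $0<\rho<\rho_*=\dfrac2L\dfrac{r}{2I-r}$.*

*Then, with $\kappa=1-\rho/\rho_*$,*
$$S_\theta\le\frac C{\kappa^2}\,\mathcal E.$$
*For local GD with $\beta\le1/L$ we also have $S_W\le\dfrac C\kappa\dfrac{\rho}{p\beta}\,\mathcal E$.*

When $\eta=0$, the first bound uses smoothness in $\theta$ only. The heads may then range over any set, such as quantized weights or decision trees, provided each loss is smooth in $\theta$.

**Corollary 3.1.** *Take equal weights and $\rho=\min\{p/(2L),\sqrt{\Delta/(L\sigma^2T)}\}$ in Proposition 1.*

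- *Every descent procedure satisfies $S_\theta=\mathcal O\Big(G\sqrt{\frac{L\Delta}{rT}}+\frac{L\Delta I}{rT}\Big)$.*
- *Local GD with $\beta\le1/L$ also satisfies $S_W=\mathcal O\big(\frac{\Delta I}{\beta rT}\big)$, uniformly in $\tau$.*

The leading term is that of minibatch SGD and does not involve $I$. The heads converge at rate $1/T$, while the bounds in [5, 6] give $1/\sqrt T$ under partial participation.

A short local phase permits a larger server rate. Let $\bar g_t=\sum_i\alpha_ig_{i,t}$ be the gradient at the adapted heads.

**Proposition 2.** *Assume that:*

- *the losses are admissible and the clients use local GD with $b\le1/2$;*
- *$0\le\eta\le\beta$ and $0<\rho\le\dfrac1L\min\Big\{1,\dfrac p{2b^3}\Big\}$.*

*Then*
$$\frac1T\sum_{t=1}^T\mathbb E\|\bar g_t\|^2+\frac{ps}\rho S_W\le26\,\mathcal E,\qquad S_\theta\le52\,\mathcal E+18b^2S_W.$$

*Proof.* Proposition 1 and Corollary 3.1 are proved in Appendix A, and Proposition 2 in Appendix B. ∎

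## 4 Counterexamples

### 4.1 Setup

In Section 4.2 the clients have equal weights, one common loss $\ell$, and zero initial heads. They run local GD and are sampled as in case (*b*). The common weight $\theta$ is a scalar.

Fix $L$, a rational $p\in(0,1]$, $\tau\ge2$ and $0<\beta\le1/L$. We call $\rho$ *safe* if there is a constant $C'$ such that
$$S_\theta+S_W\le C'\Big(\frac\Delta T+\frac{G^2}I\Big)$$
for all $I$, $T$, $\eta\in[0,\beta]$, initial points and admissible losses, under equal weights and sampling (*b*). Here $C'$ may depend on $L,p,\tau,\beta,\rho$. Thus a rate is safe if sampling noise is the only lasting error. Let $\rho_{\max}$ be the infimum of the rates that are not safe.

### 4.2 Results and Discussion

The value of $\rho_*$ comes from the time between visits. Suppose that all clients keep reporting the same unit vector. A client that waits $N$ rounds can see its loss change by $-\rho N+\frac L2\rho^2N^2$. For geometric $N$, the mean of this change is positive exactly when
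$$\rho>\frac2L\frac{\mathbb EN}{\mathbb EN^2}=\rho_*.$$
Gradient descent can sustain this situation.

**Proposition 3.** *Let $\rho>\rho_*$. There are $s_0,c,C>0$, depending only on $L,p,\rho$, with the following property. For all $s\ge s_0$, $\eta\ge0$, $I$ and $T$, there is an admissible loss on $\mathbb R^T\times\mathbb R$ with $G\le C$ and $\Delta\le C\log I$ such that*
$$\mathbb E\mathcal L(\psi_t)\ge ct\quad\text{and}\quad\mathbb E\|\nabla_\theta\mathcal L(\psi_t)\|^2\ge c\qquad\text{for all }C\le t\le T.$$

This applies to the pseudocode of [4] as written, at rates $\rho_*<\rho<2p/L$ inside the range stated there. It does not affect the particular choice $\rho=\sqrt{p/T}/L$ made in [4]. That choice is covered by Proposition 1, with $\kappa\ge1/2$, once $T\ge4/p$.

The next example needs only one local step.

**Proposition 4.** *For all $L$, $\tau\ge2$ and $\beta>0$ there is an admissible loss on $\mathbb R^{2K}\times\mathbb R$, with $K\le C/b^2$ and $\Delta>0$, that does not depend on $I,r,\rho,T$ and has the following properties whenever $0\le\eta\le\beta$.*

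- *On a ball that the heads never leave, it is a least-squares loss with a linear head. It is strongly convex in the head, uniformly in $\theta$, and its minimum is zero for every $\theta$.*
- *If $Cp/b^3\le\rho L\le2$, then with probability at least $1-KT\exp(-cb^7I)$,*
$$\mathcal L(\psi_t)\ge0.99\,\mathcal L(\psi_0)\qquad\text{for all }t\le T.$$

In this example every $\theta$ is optimal. Yet a partly trained head reports a gradient of order $b^2$ with a fixed sign, so the features keep rotating. By the time a client returns, what it learned is out of date, and it pushes the rotation on. For any fixed $r,\tau,\beta$ and $\rho\le2/L$, adding enough identical clients therefore stalls training.

**Corollary 4.1.** *The safe range satisfies:*

- $\displaystyle\frac1{8L}\min\Big\{1,\frac{r}{Ib^3}\Big\}\le\rho_{\max}\le\frac CL\min\Big\{1,\frac r{Ib^3}\Big\}$;
- *$\rho_{\max}\ge\rho_*$ for every $\tau$, and $\rho_{\max}\to\rho_*$ as $\tau\to\infty$.*

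*Proof.* Propositions 3 and 4 are proved in Appendices C and D.

The lower bound in the first item follows from Proposition 2 if $b\le1/2$. Otherwise it follows from Proposition 1, since $p/L<\rho_*$.

In Proposition 4, strong convexity bounds the squared head gradient below by a constant times the loss. Taking $T=I\to\infty$ shows that the rates there are not safe. No $\rho\ge2/L$ is safe either: on a Huber loss in $\theta$ with curvature $L$ and slope $G$, the iterates can alternate between $\pm\rho G/2$. This gives the upper bound.

The second item follows from Propositions 1 and 3, again with $T=I\to\infty$. ∎

### 4.3 Effect of the Participation Process

Proposition 1 needs more than equal participation frequencies.

**Proposition 5.** *Let $n\ge3$ equal groups of clients participate in turn, with equal weights, $p=1/n$ and $\eta=0$. For every $\rho>0$ there are an admissible loss, an initial point and a descent procedure for which $\|\nabla_\theta\mathcal L(\psi_t)\|$ is a positive constant, independent of $t$ and $I$.*

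*Proof.* Take $W,\theta\in\mathbb C=\mathbb R^2$ and $\ell=\langle W,\theta\rangle$. The orbit below is bounded, so a radial cutoff and an added constant make $\ell$ admissible, with an absolute smoothness constant. Since $\rho$ is arbitrary, rescaling gives any $L$.

Put $\omega=3\pi/(2n-1)$ and $w_t=e^{\mathrm i\omega t}$. Let the group of round $t$ replace its head $w_{t-n}$ by $w_t$. Then $\theta_{t-1}=\rho w_t/(1-e^{\mathrm i\omega})$ solves the server recursion. The replacement changes the client's loss by
$$\langle w_t-w_{t-n},\theta_{t-1}\rangle=\rho\sum_{j=0}^{n-1}\cos j\omega=\frac\rho2\Big(1-\frac1{\sin(\omega/2)}\Big)\le0.$$
The gradient $\frac1n\sum_{j=0}^{n-1}w_{t-j}$ has constant modulus, which is nonzero because $0<n\omega<2\pi$. ∎

## 5 Conclusions

The local steps of PFLEGO can be replaced by any descent procedure, provided that the server rate is below $\frac2L\frac r{2I-r}$. This constant cannot be raised. For a fixed gradient-descent budget, the safe range is governed by the participation rate divided by the cube of the local effort $b$.

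Several questions remain open. First, we do not settle the endpoint $\rho=\rho_*$, and for finite $\tau$ we find $\rho_{\max}$ only up to constants. Second, our examples are worst-case constructions, and particular architectures with softmax heads may tolerate larger rates. Third, we assume full local gradients and a plain gradient step at the server. Minibatches and server optimizers such as Adam need a separate analysis.

## References

1. B. McMahan, E. Moore, D. Ramage, S. Hampson, B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.
2. M. G. Arivazhagan, V. Aggarwal, A. K. Singh, S. Choudhary. Federated learning with personalization layers. arXiv:1912.00818.
3. L. Collins, H. Hassani, A. Mokhtari, S. Shakkottai. Exploiting shared representations for personalized federated learning. ICML, 2021.
4. S. Nikoloutsopoulos, I. Koutsopoulos, M. K. Titsias. Personalized federated learning with exact stochastic gradient descent. arXiv:2202.09848.
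5. K. Pillutla, K. Malik, A. Mohamed, M. Rabbat, M. Sanjabi, L. Xiao. Federated learning with partial model personalization. ICML, 2022.
6. Y. Chen, L. Cao, K. Yuan, Z. Wen. Sharper convergence guarantees for federated learning with partial model personalization. arXiv:2309.17409.
7. K. Mishchenko, R. Islamov, E. Gorbunov, S. Horváth. Partially personalized federated learning: breaking the curse of data heterogeneity. arXiv:2305.18285.
8. R. M. Neal, G. E. Hinton. A view of the EM algorithm that justifies incremental, sparse, and other variants. In *Learning in Graphical Models*, 1998.
9. J. Mairal. Incremental majorization-minimization optimization with application to large-scale machine learning. *SIAM J. Optim.*, 2015.
10. C. Zach, H. Le. Truncated inference for latent variable optimization problems: application to robust estimation and learning. arXiv:2003.05886.
11. K. Mishchenko, S. Hanzely, P. Richtárik. Convergence of first-order algorithms for meta-learning with Moreau envelopes. arXiv:2301.06806.
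12. Z. Charles, K. Rush. Iterated vector fields and conservatism, with applications to federated learning. arXiv:2109.03973.
13. W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 1963.

## Appendix A: Convergence for arbitrary local descent

Notation introduced in an appendix is local to it. Put
$$\gamma=\frac\rho p,\qquad\lambda=1-\kappa=\frac{L\gamma(1+q)}2,\qquad\varepsilon=\frac\kappa{12},\qquad L'=(1+\varepsilon)L,\qquad Z=pTG^2\sum_i\alpha_i^2.$$
Then $\lambda\le L\gamma<2$ and $\Delta+L\gamma^2Z=\rho T\mathcal E$. With $H_t=\sum_{i\in\mathcal I_t}\alpha_ig_{i,t}$, the server update is $\theta_t=\theta_{t-1}-\gamma H_t$. We use twice the fact that a non-negative $M$-smooth function $f$ satisfies $\|\nabla f\|^2\le2Mf$.

**Surrogates.** After round $t$, let $y_{i,t}$ be the last report of client $i$. Let $z_{i,t}$ be the common weights at which it was made, and $c_{i,t}$ the loss at that point. Before the first visit, set $y_{i,t}=0$, $z_{i,t}=\theta_0$ and $c_{i,t}=(1+1/\varepsilon)\ell_i(W_{i,0},\theta_0)$. For every $\theta$,
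$$u_{i,t}(\theta):=c_{i,t}+\langle y_{i,t},\theta-z_{i,t}\rangle+\frac{L'}2\|\theta-z_{i,t}\|^2\ \ge\ \ell_i(W_{i,t},\theta).$$
After a visit, this follows from joint smoothness and $\eta\le2/L$. Before the first visit, it follows from smoothness and $\langle\nabla_\theta\ell_i,\delta\rangle\le\ell_i/\varepsilon+\varepsilon L\|\delta\|^2/2$. Let $U_t=\sum_i\alpha_iu_{i,t}$.

Define $x_{i,t}=(z_{i,t}-\theta_t)/\gamma$, so that $x_{i,t}=\mathbf 1_{i\notin\mathcal I_t}x_{i,t-1}+H_t$. The $\alpha$-weighted averages start at zero and satisfy
$$\bar x_t-H_t=\sum_{i\notin\mathcal I_t}\alpha_ix_{i,t-1},\qquad\bar y_t-H_t=\sum_{i\notin\mathcal I_t}\alpha_iy_{i,t-1}.\tag{3}$$
For a random sequence with $v_0=0$, put
$$N(v)=\sum_{t=1}^T\mathbb E\big[\|v_t\|^2-q^2\|v_{t-1}\|^2\big]=(1-q^2)\sum_{t<T}\mathbb E\|v_t\|^2+\mathbb E\|v_T\|^2.$$

The expected total decrease caused by replacing surrogates is
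$$D=\sum_{t=1}^T\mathbb E[U_{t-1}(\theta_{t-1})-U_t(\theta_{t-1})]=p\sum_{t=1}^T\sum_i\alpha_i\mathbb E\big[u_{i,t-1}(\theta_{t-1})-\ell_i(V_{i,t},\theta_{t-1})\big].$$
Each bracket is the surrogate gap plus the local progress in (2), and both are non-negative. The server step gives
$$U_t(\theta_t)-U_t(\theta_{t-1})=-\gamma\langle\bar y_t,H_t\rangle+\frac{L'\gamma^2}2\big(\|\bar x_t\|^2-\|\bar x_t-H_t\|^2\big).$$
By (3), $\bar x_t-H_t$ has conditional mean $q\bar x_{t-1}$. We apply Jensen's inequality, sum over $t$, and use $U_T\ge0$. With $P=\sum_t\mathbb E\langle\bar y_t,H_t\rangle$, this yields
$$\gamma P+D\le\frac{13\Delta}\kappa+\frac{L'\gamma^2}2N(\bar x).\tag{4}$$

**Two lower bounds on $P$.** Let $Q_t=\sum_i\alpha_i^2\mathbb E\|y_{i,t}\|^2$ and $\tilde Q_t=\sum_i\alpha_i^2\mathbb E\|g_{i,t}\|^2$. Since $Q_t=qQ_{t-1}+p\tilde Q_t$ and $Q_0=0$, we have $\sum_{t=1}^T\tilde Q_t\ge\sum_{t=1}^TQ_{t-1}$. By (1) and (3),
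$$\mathbb E\|H_t\|^2\ge\nu\tilde Q_t,\qquad\mathbb E\|\bar y_t-H_t\|^2\le q^2\mathbb E\|\bar y_{t-1}\|^2+\nu Q_{t-1}.$$
Insert these into $2\langle\bar y_t,H_t\rangle=\|\bar y_t\|^2-\|\bar y_t-H_t\|^2+\|H_t\|^2$ and sum. The sampling terms have a non-negative total, so
$$P\ge\tfrac12N(\bar y).\tag{5}$$

For $q>0$ we also have $\langle\bar y_t,H_t\rangle\ge(1-\frac q2)\|\bar y_t\|^2-\frac1{2q}\|\bar y_t-H_t\|^2$. Summing, and using $\nu\le2pq$ and $1-\frac q2\ge\frac1{1+q}$, gives
$$P\ge\frac{N(\bar y)}{1+q}-Z.\tag{6}$$
For $q=0$, (6) holds because $H_t=\bar y_t$.

**The displacement follows the old reports.** The new reports cancel in the difference of the two identities in (3). Hence (1) gives
$$N(\bar x-\bar y)\le\nu\sum_{t=0}^{T-1}\sum_i\alpha_i^2\mathbb E\|x_{i,t}-y_{i,t}\|^2.$$
Fix $i$. We have $\|x_{i,t}\|\le G\xi_t$, where $\xi_0=0$ and $\xi_t=\mathbf 1_{i\notin\mathcal I_t}\xi_{t-1}+\sum_{j\in\mathcal I_t}\alpha_j$. The last sum lies in $[0,1]$ and has mean $p$. By induction, $\mathbb E\xi_t\le1$ and $\mathbb E\xi_t^2\le q\mathbb E\xi_{t-1}^2+3p\le3$. Therefore $\mathbb E\|x_{i,t}-y_{i,t}\|^2\le6G^2$, and
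$$N(\bar x-\bar y)\le6Z.\tag{7}$$

**Combining the bounds.** By (7), $N(\bar x)\le(1+\varepsilon)N(\bar y)+6(1+1/\varepsilon)Z$. Since $(1+\varepsilon)^2\le1+\kappa/4$,
$$\frac{L'\gamma}2N(\bar x)\le\Big(\frac\lambda{1+q}+\frac\kappa4\Big)N(\bar y)+\frac{90\lambda}\kappa Z.$$
Adding $\kappa$ times (5) to $\lambda$ times (6) gives $P\ge(\frac\lambda{1+q}+\frac\kappa2)N(\bar y)-\lambda Z$. Thus (4) implies
$$\frac{\kappa\gamma}4N(\bar y)+D\le\frac{91}\kappa\rho T\mathcal E.\tag{8}$$

The function $U_t-\sum_i\alpha_i\ell_i(W_{i,t},\cdot)$ is non-negative and $3L$-smooth, and $\nabla U_t(\theta_t)=\bar y_t-L'\gamma\bar x_t$. Hence
$$\|\nabla_\theta\mathcal L(\psi_t)\|^2\le3\|\bar y_t\|^2+3(L'\gamma)^2\|\bar x_t\|^2+18L\big(U_t(\theta_t)-\mathcal L(\psi_t)\big).$$
Sum over $t<T$ and use $1-q^2\ge p$, $L\gamma<2$, (7) and (8):
$$pTS_\theta\le C\big(N(\bar y)+L\gamma Z+LD\big)\le C\kappa^{-2}pT\mathcal E.$$

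For local GD with $\beta\le1/L$, the first step lowers the loss by at least $\frac\beta2\|\nabla_W\ell_i\|^2$, and later steps do not raise it. So $D\ge\frac12p\beta TS_W$, and (8) completes the proof of Proposition 1.

For the rate in Corollary 3.1 we have $\kappa\ge1/2$ and $\rho\mathcal E\le2\Delta/T$. Both of its claims follow. ∎

## Appendix B: Convergence for a short local phase

Define the Moreau envelope in the head,
$$M_i(W,\theta)=\min_P\Big\{\ell_i(P,\theta)+\frac1{2s}\|P-W\|^2\Big\}\in[0,\ell_i(W,\theta)].$$
Let $P$ be the minimizer and $(h,\hat g)=\nabla\ell_i(P,\theta)$, so that $P=W-sh$. Using $P+W'-W$ as a candidate at $(W',\theta')$ gives
$$M_i(W',\theta')\le M_i(W,\theta)+\langle h,W'-W\rangle+\langle\hat g,\theta'-\theta\rangle+\frac L2\big(\|W'-W\|^2+\|\theta'-\theta\|^2\big).\tag{9}$$

**Client side.** Let $W=W^0,\dots,W^{\tau-1}=V$ be the local iterates, with head gradients $h^j$. Then
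$$W^j-P=(s-j\beta)h+\beta\sum_{l<j}(h-h^l).$$
Induction on $j$ gives $\|W^j-P\|\le s\|h\|$ and $\|h^j-h\|\le b\|h\|$. At $j=\tau-1$ the first term vanishes, so $\|V-P\|\le sb\|h\|$. The report $g$ therefore satisfies
$$\|g-\hat g\|\le b^2\|h\|.\tag{10}$$

The stored head is $W'=W-(s+\eta)\tilde h$, where $\tilde h$ is a convex combination of the $h^j$. As $L(s+\eta)\le1$, the head terms in (9) are at most
$$\frac{s+\eta}2\big(\|\tilde h-h\|^2-\|h\|^2\big)\le-\frac{3s}8\|h\|^2.$$

**Server side.** In round $t$, let $\hat g_t$ and $A_t$ be the $\alpha$-weighted averages of $\hat g$ and $\|h\|^2$ over all clients. The server step has conditional mean $-\rho\bar g_t$. By (1), its variance is at most $\rho^2\sigma^2$. Since $\rho L\le1$, its expected contribution to the weighted sum of (9) is at most
$$\frac\rho2\big(\|\bar g_t-\hat g_t\|^2-\|\hat g_t\|^2\big)+\frac{L\rho^2\sigma^2}2.$$
By (10) and the condition on $\rho$, we have $\|\bar g_t-\hat g_t\|^2\le b^4A_t\le\frac{ps}{2\rho}A_t$. The conditional expected change of $\sum_i\alpha_iM_i$ is thus at most $-\frac\rho2\|\hat g_t\|^2-\frac{ps}8A_t+\frac12L\rho^2\sigma^2$. Summing gives
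$$\frac1T\sum_{t=1}^T\mathbb E\Big[\|\hat g_t\|^2+\frac{ps}{4\rho}A_t\Big]\le2\mathcal E.$$

The first claim follows from $\|\bar g_t\|^2\le2\|\hat g_t\|^2+\frac{ps}\rho A_t$ and $\|h^0\|\le\frac32\|h\|$. The second follows from $L\|V-W\|\le\frac32b\|h\|\le3b\|h^0\|$. ∎

## Appendix C: Growth of the loss above the threshold

Multiplying the loss by a constant and dividing all rates by it does not change the iterates. We may therefore assume $L>1$ and $\rho>2p/(2-p)$. Constants in this appendix depend on $L,p,\rho$ only.

**A profile.** Let $\Pr(N=k)=pq^{k-1}$ for $k\ge1$. The function $H_0(x)=x^2/2-x$ satisfies $\mathbb EH_0(\rho N)>0$ and $\mathbb EH_0'(\rho N)=\rho/p-1>0$.

Choose a smooth, compactly supported $H$ with $|H''|\le1$ that equals $H_0$ on $[0,R]$. To obtain one, let the second derivative fall to zero outside this interval, and then cut off the affine tails slowly. For large $R$, dominated convergence gives
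$$m_0=\mathbb EH(\rho N)>0,\qquad m_1=\mathbb EH'(\rho N)>0.$$
Fix an integer $n$ with $\operatorname{supp}H\subset(-n\rho/2,n\rho/2)$.

**Recording the visits.** For $z\in[0,1]^T$, with $z_u=0$ for $u>T$, define
$$F(z,\theta)=\sum_tz_t\prod_{t<u\le t+n}(1-z_u)\,H(\theta-\rho t),$$
$$B(z)=B_0+\sum_{j<t}z_jz_t\prod_{j<u<t}(1-z_u)\,H(\rho(t-j)).$$
Both are affine in each coordinate of $z$. At a vertex of the cube, the nonzero terms of $F$ have disjoint supports in $\theta$. By convex combination, the bounds $|F|\le\|H\|_\infty$, $|\partial_\theta F|\le\|H'\|_\infty$ and $|\partial_\theta^2F|\le1$ hold on the whole cube.

Let $z$ be the indicator of a set with largest element $j$. Then $F(z,\theta)=H(\theta-\rho j)$ for $\theta>\rho j-n\rho/2$. Now raise $z_t$ from 0 to 1 for some $t>j$. This changes $F(z,\rho t)$ from $H(\rho(t-j))$ to $H(0)=0$, and it adds $H(\rho(t-j))$ to $B$. Hence
$$F(z,\rho t)+B(z)\ \text{ is constant along this edge of the cube.}\tag{11}$$
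The same is true when the set is empty.

**The loss.** Fix smooth non-negative functions as follows:

- $\pi\le1$ equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$;
- $\Gamma(u)=0$ for $u\le0$ and $\Gamma(u)=u$ for $u\ge1$;
- $\chi$ is supported in $(-\frac12,\frac12)$ and equals 1 near 0;
- $\zeta$ has compact support and $\zeta(u)=2-u$ on $[0,1]$.

For $U\in\mathbb R^T$ let $z_t=\pi(U_t)$ and $Q=1+\sum_t\pi'(U_t)^2$. Set
$$f(U,\theta)=\|H\|_\infty+F(z,\theta)+Q\,\Gamma\big(B(z)/Q\big)+s^{-1/2}\sum_t\chi(\theta/\rho-t)\zeta(U_t),$$
and let $\ell(W,\theta)=f(s^{-1/4}W,\theta)\ge0$.

For $s\ge1$, the Hessian of $f$ is bounded independently of $T$ and $B_0$. For $F$ and the last sum this holds because, near any $\theta$, they involve boundedly many terms and coordinates. For the remaining term, it follows by the chain rule from three facts:

- The Hessians of $B$ and $Q$ in $U$ are banded, with bounded bandwidth and entries.
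- Their partial derivatives in $U_t$ are at most $C|\pi'(U_t)|$ in size, so $\|\nabla_UB\|^2+\|\nabla_UQ\|^2\le CQ$.
- The map $(B,Q)\mapsto Q\Gamma(B/Q)$ has bounded first derivatives and second derivatives of size at most $C/Q$.

Also $|\partial_\theta f|\le C$ and $|\partial_\theta^2f|\le1+Cs^{-1/2}$. Hence $\|\nabla^2\ell\|\le1+Cs^{-1/4}$, and $\ell$ is admissible for $s\ge s_0$.

**The sampling event.** Let $B_{i,t}$ be the value of $B$ at the indicator of the rounds up to $t$ in which client $i$ was selected. From its first visit on, $B_{i,t}$ changes at successive visits by independent copies of $H(\rho N)$. These are bounded with positive mean, so $\mathbb Ee^{-aH(\rho N)}\le1$ for some $a>0$.

Fix $\delta\in(0,1)$ with $\delta\|H\|_\infty\le pm_0/2$ and $\delta\|H'\|_\infty\le m_1/2$. Put $Q_0=1+\|\pi'\|_\infty^2$ and $B_0=Q_0+a^{-1}\log(I/\delta)$. By the maximal inequality for non-negative supermartingales and a union bound, the event
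$$\mathcal A=\{B_{i,t}>Q_0\text{ for all }i\text{ and all }t\le T\}$$
has probability at least $1-\delta$. Moreover $\Delta\le C\log I$.

**The trajectory.** Start at $\theta_0=\rho$. We claim that on $\mathcal A$, round $t$ starts with $\theta=\rho t$, and that each client has $U_u\ge1$ for its earlier visits $u$ and $U_u=0$ otherwise.

Assume this at round $t$, and consider a selected client as $U_t$ runs through $[0,1]$. On this segment $B>Q_0\ge Q$, so the third term of $f$ equals $B$ in a neighborhood. For $u\ne t$ we have $\partial_{U_u}f=0$, because $\pi'(U_u)=0$ and $\chi(t-u)=0$. By (11), $\partial_{U_t}f=-s^{-1/2}$.

Each local step therefore adds $\beta/s$ to $U_t$, and $\tau-1$ steps bring it exactly to 1. The client reports $H'(0)=-1$, and its final step leaves $U_t\ge1$. The server adds $\rho$ to $\theta$, which proves the claim.

On $\mathcal A$, it follows that $\nabla_\theta\mathcal L(\psi_t)$ is the average of $H'(\rho(t+1-j_i))$, where $j_i$ is the last visit of client $i$. Unvisited clients contribute zero. For $t\ge n$, the unconditional mean of this average is $m_1$. Thus $\mathbb E[\mathbf 1_{\mathcal A}\nabla_\theta\mathcal L(\psi_t)]\ge m_1/2$, and so $\mathbb E\|\nabla_\theta\mathcal L(\psi_t)\|^2\ge m_1^2/4$.

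Finally, on $\mathcal A$ we have $\mathcal L(\psi_t)\ge\frac1I\sum_iB_{i,t}$. The increments of $B_{i,t}$ are bounded by $\|H\|_\infty$ and have mean $pm_0$ for $t>n$. Therefore
$$\mathbb E\mathcal L(\psi_t)\ge pm_0t-\delta\|H\|_\infty t-C\ge\tfrac12pm_0t-C.\qquad∎$$

## Appendix D: Stalling on a least-squares problem

**Features.** Fix a smooth $\chi\ge0$, supported in $[-1,1]$, with $\sum_{j\in\mathbb Z}\chi(\vartheta-j)^2=1$. For $K\ge3$, define the unit vector $v(\vartheta)\in\mathbb R^K$ by
$$v_k(\vartheta)=\sum_{j\equiv k\ (\mathrm{mod}\ K)}\chi(\vartheta-j).$$
Call $k$ *active* if $\vartheta$ is at distance less than 1 from $k+K\mathbb Z$. At most two coordinates are active, and $v,v'$ vanish on the others.

Identify $\mathbb R^{2K}$ with $\mathbb C^K$, keeping the real inner product. The vectors $\phi_1=e^{\mathrm i\vartheta}v(\vartheta)$ and $\phi_2=\mathrm i\phi_1$ are orthonormal. Let $\Pi_\vartheta$ project onto their orthogonal complement, and set
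$$f(W,\vartheta)=(\langle W,\phi_1\rangle-1)^2+\tfrac12(\langle W,\phi_2\rangle-1)^2+\tfrac12\|\Pi_\vartheta W\|^2.$$
This is a least-squares loss. It is 1-strongly convex in $W$ and vanishes at $W=\phi_1+\phi_2$. Writing $x=\langle W,\phi_1\rangle$,
$$f=\tfrac12\|W\|^2+\tfrac12x^2-2x-\langle W,\phi_2\rangle+\tfrac32,\qquad\partial_\vartheta f=(x-2)\langle W,\phi_1'\rangle-\langle W,\phi_2'\rangle.\tag{12}$$

A gradient step of size $a\le1/2$ is
$$W\mapsto(1-a)W+a\big[(2-x)\phi_1+\phi_2\big].\tag{13}$$
Its linear part has norm at most $1-a$, and its constant part has norm $a\sqrt5$. So it preserves the ball $\|W\|\le\sqrt5$.

Multiply $f$ by a fixed smooth, non-negative, compactly supported cutoff in $\|W\|^2$ that equals 1 for $\|W\|\le3$. The result $\tilde f$ has first and second derivatives bounded in norm by an absolute constant. For a small absolute constant $c_0$, define
$$\ell(W,\theta)=m\tilde f(W,\vartheta),\qquad m=\frac{c_0b}s\le c_0L,\qquad\vartheta=\theta\sqrt{c_0L/m}.$$
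This loss is admissible. In terms of $f$ and $\vartheta$, the local rate is $a=m\beta$, the final rate is $m\eta\le a$, and the server rate is $\varrho=c_0\rho L\le2c_0$.

**The report of an untrained head.** From $W=0$, the local phase reaches $x\phi_1+y\phi_2$, where
$$x=1-(1-2a)^{\tau-1},\qquad y=1-(1-a)^{\tau-1}\in[c_0b/2,\ c_0b].$$
Since $\langle\phi_2,\phi_1'\rangle=1=-\langle\phi_1,\phi_2'\rangle$, the report is $g_*=x(1+y)-2y$ for every $\vartheta$. We have $x\ge y(2-y)$ because $1-2a\le(1-a)^2$, and $x\le2y$ by concavity. Hence
$$y^2/2\le g_*\le2y^2.$$

The map (13) acts autonomously and non-expansively on the active coordinates. By (12), the report $g$ of any head in the ball therefore satisfies
$$|g|\le C_1,\qquad|g-g_*|\le C_1\sum_{k\text{ active}}|W_k|,\tag{14}$$
with an absolute $C_1\ge1$. We require $c_0\le1/(20C_1)$ and put
$$d=\frac{g_*}{4C_1},\qquad K=\Big\lceil\frac{1728}d\Big\rceil,\qquad\omega=\varrho g_*.$$

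**Good times.** Let $X_{k,t}=\frac1I\sum_i|(W_{i,t})_k|$, and call $t$ *good* if $X_{k,t}\le d$ for every $k$. At a good time, (12) shows that the average of $f$ is at least $\frac32-6d\ge0.99\cdot\frac32$. It suffices to show that all $t\le T$ are good with the stated probability.

Write $\mathbb E'$ for expectation given the first $t-1$ rounds, and let $\delta=\vartheta_{t-1}-\vartheta_t$. We always have $|\delta|\le1/10$. If $t-1$ is good, then (14) gives
$$\mathbb E'\delta\ge\omega/2,\qquad\mathbb E'|\delta|\le3\omega/2.\tag{15}$$

**Drift of the heads.** Let $w(\vartheta)=\sum_{j\in K\mathbb Z}e^{-|\vartheta-j|}$, so that $w(\vartheta-k)\ge1/3$ when $k$ is active. Put $\mu=1-(1-a)^{\tau-1}(1-m\eta)\in[y,2y]$. The bracket in (13) has entries of modulus at most 6, and it vanishes on inactive coordinates. A visit thus changes $|W_k|$ by at most $9\mu$, and
$$\mathbb E'X_{k,t}\le(1-p\mu)X_{k,t-1}+18p\mu\,w(\vartheta_{t-1}-k).\tag{16}$$

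**A corrector.** Let $h(\vartheta)=\int_0^\vartheta(w(u)-2/K)\,du$. This function is $K$-periodic, with $|h|\le2$ and $|h'|\le2$. Since $\log w$ is 1-Lipschitz and $e^{1/10}-1\le1/6$,
$$h(\vartheta-\delta)-h(\vartheta)\le-w(\vartheta)\delta+\tfrac16w(\vartheta)|\delta|+2|\delta|/K.$$
Under (15), the conditional mean of the right side is at most $-\omega w(\vartheta)/4+3\omega/K$.

Set $\Xi=72p\mu/\omega$ and $Y_{k,t}=X_{k,t}+\Xi h(\vartheta_t-k)$. We have $\Xi/d=\mathcal O\big(p/(\rho Lb^3)\big)$. So $\Xi\le d/16$ when the constant in the hypothesis $\rho L\ge Cp/b^3$ is large enough. The corrector cancels the last term of (16). If $t-1$ is good, we obtain
$$\mathbb E'Y_{k,t}\le(1-p\mu)Y_{k,t-1}+p\mu\Big(2\Xi+\frac{216}K\Big)\le(1-p\mu)Y_{k,t-1}+p\mu\frac d4.$$
Let $\xi_{k,t}=Y_{k,t}-\mathbb E'Y_{k,t}$, and note that $Y_{k,0}\le d/4$. If all times before $t$ are good, then
$$X_{k,t}\le\frac d2+M_{k,t},\qquad M_{k,t}=\sum_{u=1}^t(1-p\mu)^{t-u}\xi_{k,u}.\tag{17}$$

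**Concentration.** Say that $\xi$ has variance proxy $\varsigma^2$ if $\mathbb Ee^{u(\xi-\mathbb E\xi)}\le e^{u^2\varsigma^2/2}$ for all real $u$. By Hoeffding [13], a sum of $r$ numbers sampled without replacement from a list in $[-R,R]$ has proxy $rR^2$. Given any past, $X_{k,t}$ therefore has proxy $81p^2\mu^2/r$, and $\delta$ has proxy $C_1^2\varrho^2/r$.

A 2-Lipschitz function of $\delta$ has at most eight times the proxy of $\delta$. Indeed, symmetrization bounds its centered moment generating function by $\mathbb E\cosh(2u(\delta-\delta'))$, where $\delta'$ is an independent copy. By the Cauchy–Schwarz inequality, $\xi_{k,t}$ then has conditional proxy $Cp^2\mu^2/(g_*^2r)$. Summing the geometric weights, $M_{k,t}$ has proxy $C\mu/(g_*^2I)$. Hence
$$\Pr(M_{k,t}>d/2)\le\exp(-cg_*^4I/\mu)\le\exp(-c'b^7I).$$
Take a union bound over $k\le K$ and $1\le t\le T$. Outside the resulting event, (17) shows by induction that every $t\le T$ is good. ∎
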